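# How large must the penalty be? Divergence and convergence of alternating accelerated gradient descent for bilinearly factorized semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank semidefinite program (SDP) becomes biconvex when its variable is written as $XY^\top$ and the term $\frac{\gamma}{2}\|X-Y\|_F^2$ is added. Hu gave the bound $\gamma>\frac14(L-\sigma)_+$ for the factors to agree at stationary points. For quadratic objectives, he proposed to find such points by alternating accelerated gradient descent (AAGD), with FISTA weights and exact stepsizes. We show that the bound does not make this method converge. An explicit $3\times3$ SDP meets the bound and has a coercive penalized objective with a single stationary point. On it, AAGD diverges exponentially from one starting point, and stays bounded without converging from another. The same iteration can diverge on a strongly convex quadratic in four variables. Conversely, every bounded run with a fixed penalty $\gamma>M/3$ converges, where $M$ is the largest block curvature of the unpenalized objective along the run. Our example shows that this condition is optimal up to an absolute constant. For objectives with three or more quadratic blocks we find the exact threshold: all bounded runs with weights in $[0,1]$ converge if the block eigenvalues stay within a ratio below $4$, and cycles exist for every ratio above $4$.

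## 1 Introduction

This paper concerns the problem
$$\min_{Z\in\mathbb S_n^+} f(Z),\tag{1}$$
where $\mathbb S_n^+$ is the positive semidefinite cone and $f$ is a convex quadratic function on $\mathbb R^{n\times n}$ with $f(Z^\top)=f(Z)$. Kernel learning [Zhuang et al., 2011] and colored maximum variance unfolding [Song et al., 2008] lead to problems of this type. When the solution has low rank, one may follow [Burer and Monteiro, 2003] and solve
$$\min_{X\in\mathbb R^{n\times r}}\varphi(X)=f(XX^\top).\tag{2}$$
Line search in (2) involves a quartic polynomial. To avoid it, [Hu, 2018] introduced the biconvex problem
$$\min_{X,Y\in\mathbb R^{n\times r}}F(X,Y;\gamma)=f(XY^\top)+\frac\gamma2\|X-Y\|_F^2 .\tag{3}$$

That work has two parts. The first is a penalty bound. If $\varphi$ is $L$-smooth and $f(XY^\top)$ is $\sigma$-strongly convex in each factor, then stationary points of (3) have $X=Y$ once
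$$\gamma>\tfrac14(L-\sigma)_+ .\tag{4}$$
The second is the algorithm AAGD. It chooses the penalty according to (4), extrapolates each factor with the FISTA weights [Beck and Teboulle, 2009], and takes the exact stepsize, which has a closed form. Its convergence is attributed to the theory of [Xu and Yin, 2013].

We ask how large the penalty must be for AAGD to reach a stationary point at all. Condition (4) turns out to be insufficient, and no bound of smaller order than the block curvature is sufficient. One third of that curvature does suffice for bounded runs.

### 1.1 Related Work

Agreement of the factors has since been studied for symmetric nonnegative factorization [Li et al., 2023], for generalized symmetric factorization [Yang et al., 2026], and through spectral criteria [Hu, 2026]. The convergence results in these papers concern updates with a monotone or nonmonotone descent property. AAGD enforces no such property.

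The closest results are those on inertial block methods. For multiconvex objectives, [Xu and Yin, 2013] and [Xu and Yin, 2017, Remark 2.2] take stepsizes $1/L_k$ and require $\omega_k\le\delta\sqrt{L_{k-1}/L_k}$ with $\delta<1$. If $L_k$ may range over $[\mu,\mu+\Delta]$, a weight $\omega$ is covered in advance only when $\omega^2(\mu+\Delta)<\mu$. This excludes the FISTA weights. Related restrictions appear in [Hien et al., 2020]. The method of [Hien et al., 2024] allows FISTA weights, but truncates them so that the extrapolations are square summable. For exact stepsizes and quadratic blocks, we obtain the weaker condition $\omega^2\Delta<3\mu$ with no safeguard, and we show that the constant $3$ is the best possible over all numbers of blocks.

Cycles are known for block minimization without block convexity [Powell, 1973], and for the heavy-ball method on nonquadratic functions [Lessard et al., 2016; Goujaud et al., 2025]. We are not aware of an earlier divergence example for extrapolated block descent with exact stepsizes.

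Three of our tools are borrowed. Adding a multiple of the squared step to the objective is standard for inertial methods. Prescribing a cycle and then interpolating an objective is the approach of [Goujaud et al., 2025]. Our shooting argument is a form of the graph transform [Katok and Hasselblatt, 1995].

### 1.2 Notation

Norms and inner products are Euclidean or Frobenius. Let $q$ be a quadratic with Hessian $A\succ0$, and let $g=\nabla q(\hat x)$. The *exact step* on $q$ from $\hat x$ is
$$x^+=\hat x-\tau g,\qquad \tau=\frac{\|g\|^2}{\langle g,Ag\rangle},\tag{5}$$
with $x^+=\hat x$ if $g=0$. The *FISTA weights* are $\omega_k=(t_{k-1}-1)/t_k$, where $t_0=1$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$.

## 2 Problem Formulation

### 2.1 Motivation

Suppose that a block has one direction of low curvature and one of very high curvature. The exact step is usually short, and the low-curvature coordinate then drifts under its momentum. If the gradient has almost no high-curvature component, however, the step is long and minimizes over the other coordinate.

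Suppose that a long step divides this coordinate by four. With weight $1$, a long step followed by two short steps gives
$$4\ \to\ 1\ \to\ -2\ \to\ -5 .$$
Each repetition multiplies the error by $-5/4$. The stepsizes are not ours to choose, so the task is to show that rule (5) produces this pattern forever, starting from rest and using the actual FISTA weights.

### 2.2 The Algorithm

We state the method for any number $s$ of blocks.

**Definition 1.** A polynomial $F(w)$, $w=(x^1,\dots,x^s)$, is *block-quadratic* if it is a strongly convex quadratic in each block whenever the other blocks are fixed.

**Algorithm 1** (AAGD with exact stepsizes).

1. Choose $w_0$ and set $w_{-1}=w_0$.
2. For $k=1,2,\dots$, and for $i=1,\dots,s$ in turn:
   - set $\hat x=x^i_{k-1}+\omega_k(x^i_{k-1}-x^i_{k-2})$;
   - let $x_k^i$ be the exact step from $\hat x$ on $F(x_k^1,\dots,x_k^{i-1},\,\cdot\,,x_{k-1}^{i+1},\dots,x_{k-1}^s)$.

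For (3) with FISTA weights, this is Algorithm 1 of [Hu, 2018] with a fixed penalty $\gamma>0$, and with the gradients and stepsizes of Proposition 2 there.

**Definition 2.** A run *has curvature in* $[\mu,\mu+\Delta]$ if every block Hessian that it uses has its eigenvalues in this interval. For a run on (3), $M$ denotes the supremum of the eigenvalues of the corresponding block Hessians of $f(XY^\top)$. Such a run has curvature in $[\gamma,\gamma+M]$.

### 2.3 Contributions

1. We construct an SDP satisfying (4) on which AAGD has an exponentially divergent run and a bounded nonconvergent run (Theorem 1). Divergence also occurs on a strongly convex quadratic (Theorem 2).
2. We prove that bounded runs converge when $\gamma>M/3$. By the first result, this is optimal up to an absolute constant (Theorem 3 and Corollaries 1 and 2).
3. We show that the underlying condition $\omega^2\Delta<3\mu$ has the exact constant for $s\ge3$ blocks (Theorem 4).

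## 3 The Theoretical Bounds

All proofs are in Appendix A.

### 3.1 The Lower Bound

Take $n=3$, $r=1$, $\gamma=1$ and
$$f(Z)=\operatorname{tr}Z-\tfrac12(Z_{13}+Z_{31}+Z_{23}+Z_{32})+\tfrac12(Z_{23}-Z_{32})^2 .\tag{6}$$

**Theorem 1.** *For this instance, and for Algorithm 1 with FISTA weights, the following hold.*

*(i) The function $\varphi$ is strongly convex and globally $L$-smooth with $L=2+\sqrt2$, so (4) holds with $\sigma=0$. The function $F$ is coercive. Its only stationary point is the origin, which gives the solution of (1).*

*(ii) From some starting point, $\|X_k\|\ge c\,(6/5)^{k/3}$ for all $k$, with $c>0$. In particular, $F(X_k,Y_k;1)\to\infty$.*

*(iii) From another starting point, the run is bounded and $\inf_k\|\nabla F(X_k,Y_k;1)\|>0$.*

**Remark 1.** Multiplying $f$ and $\gamma$ by the same positive number leaves the iterates unchanged, so every value of $\gamma$ fails on some instance. The starting points are specially chosen, and we do not claim that they have positive measure. By continuity of the iteration, however, growth of $F$ by any prescribed factor occurs on an open set of starting points.

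**Remark 2.** We take (4) from the abstract, the penalty rule and the proof in [Hu, 2018]. The displayed theorem there has $\frac12$ in place of $\frac14$, and our instance meets only the version with $\frac14$. That paper also assumes superlinear growth of $f$, in order to bound sublevel sets. This assumption cannot hold together with a global constant $L$, which forces $f(XX^\top)=O(1+\|X\|^2)$. Our instance has a global $L$, and $F$ has bounded sublevel sets.

The failure does not depend on nonconvexity, or on curvature that grows along the run.

**Theorem 2.** *Let $D=\operatorname{diag}(1,\sqrt\kappa)$, and consider the strongly convex quadratic*
$$F(x,y)=\tfrac12\big(\|Dx\|^2+\|y\|^2-\langle Dx,y\rangle\big),\qquad x,y\in\mathbb R^2.\tag{7}$$
*For every sufficiently large $\kappa$, Algorithm 1 with blocks $x,y$ and FISTA weights has a run with $\|x_k\|\ge c\,(6/5)^{k/3}$ for all $k$, where $c>0$.*

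### 3.2 A Matching Upper Bound

The upper bound rests on an inequality for one exact step. Its coefficients do not involve the stepsize, so it can be summed even when the stepsize fluctuates.

**Proposition 1.** *Let $q$ be a quadratic with Hessian $A$, where $\mu I\preceq A\preceq(\mu+\Delta)I$ and $\mu>0$. If $x^+$ is the exact step from $x+u$, then*
$$q(x^+)+\frac\mu2\|x^+-x\|^2\le q(x)+\frac\Delta6\|u\|^2 .\tag{8}$$

**Theorem 3.** *Let $F$ be block-quadratic. Consider a run of Algorithm 1 with weights in $[0,\omega]$, where $\omega\le1$, and with curvature in $[\mu,\mu+\Delta]$. If*
$$\omega^2\Delta<3\mu,\tag{9}$$
*then $F$ never exceeds $F(w_0)$ along the run. If the run is also bounded, it converges to a stationary point of $F$.*

**Corollary 1.** *Apply Algorithm 1 to (3) with any weights in $[0,1]$.*

*(i) Every bounded run with $\gamma>M/3$ converges to a stationary point.*

*(ii) Let $X_0=Y_0$, and suppose that $S=\{F(\cdot,\cdot;\gamma_0)\le\varphi(X_0)\}$ is bounded for some $\gamma_0>0$. Let $M_S$ bound the eigenvalues of the block Hessians of $f(XY^\top)$ on $S$. If $\gamma\ge\gamma_0$ and $\gamma>M_S/3$, the run stays in $S$ and converges to a stationary point.*

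The run in Theorem 1(iii) has $\gamma=1$ and $0<M<\infty$. Together with Corollary 1(i), this determines the order of the necessary penalty.

**Corollary 2.** *Let $c^*$ be the infimum of the constants $c\ge0$ such that, on every instance of (3), every bounded run with FISTA weights and $\gamma>cM$ converges. Then $0<c^*\le\frac13$.*

### 3.3 The Exact Constant for Three or More Blocks

**Theorem 4.** *Let $s\ge3$, $\mu>0$, $0<\omega\le1$ and $\omega^2\Delta>3\mu$. There is a block-quadratic $F$ with $s$ blocks on which Algorithm 1, with constant weight $\omega$, has a nonconstant periodic run with curvature in $[\mu,\mu+\Delta]$.*

For $\omega=1$, Theorems 3 and 4 place the threshold at $(\mu+\Delta)/\mu=4$. The objectives in Theorem 4 are not of the form (3), so this theorem does not determine $c^*$.

## 4 Applications

Corollary 1 supplies convergence guarantees for the two applications in [Hu, 2018].

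### 4.1 NPKL: nonparametric kernel learning

Here $f(Z)$ is $\frac12\sum_{(i,j)\in\mathcal T}(Z_{ij}-T_{ij})^2$ plus a linear term, with symmetric data. The Hessian form of $f(\,\cdot\,Y^\top)$ in a direction $V$ is
$$\sum_{(i,j)\in\mathcal T}(VY^\top)_{ij}^2\le\|Y\|_2^2\,\|V\|_F^2,$$
where $\|\cdot\|_2$ is the spectral norm. The other block is analogous. Hence a run converges whenever $3\gamma>\sup_k\max\{\|X_k\|_2^2,\|Y_k\|_2^2\}$.

### 4.2 CMVU: colored maximum variance unfolding

Here $f(Z)$ is $\frac12\sum_{(i,j)\in\mathcal N}(E_{ij}^\top ZE_{ij}-d_{ij})^2$ plus a linear term, where $E_{ij}$ is the difference of the $i$th and $j$th coordinate vectors. For this family, the smoothness of $\varphi$ controls the block curvature.

**Proposition 2.** *Suppose that all $X_k$ and $Y_k$ lie in an open ball centered at the origin on which $\nabla\varphi$ is $L$-Lipschitz. Then $M\le L/3$. If the weights lie in $[0,1]$ and (4) holds with this $L$, the run converges to a stationary point.*

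## 5 Conclusion

The penalty in (3) must both make the factors agree and keep the block subproblems well conditioned. Bound (4) addresses only the first requirement, and AAGD can diverge while it holds. For bounded runs, a fixed penalty above $M/3$ restores convergence, and this can be improved by at most a constant factor. We leave open the value of $c^*$, and whether divergence can occur on a set of starting points of positive measure.

## A PROOFS

### A.1 Proof of Theorem 1(i)

Write $X=(X_1,X_2,X_3)^\top$ and similarly for $Y$, and let
$$B=\frac12\begin{pmatrix}0&0&1\\0&0&1\\1&1&0\end{pmatrix}.$$
The eigenvalues of $B$ are $0$ and $\pm1/\sqrt2$. On symmetric matrices $f(Z)=\langle I-B,Z\rangle$. Hence $Z=0$ is the unique solution of (1), and $\nabla^2\varphi=2(I-B)$ has eigenvalues $2$ and $2\pm\sqrt2$. Moreover,
$$F=\tfrac12\|X\|^2+\tfrac12\|Y\|^2-X^\top BY+\tfrac12(X_2Y_3-X_3Y_2)^2 .\tag{10}$$
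This is a positive definite quadratic form plus a nonnegative quartic form. So $F$ is coercive, and Euler's identity gives, for $w=(X,Y)$,
$$\langle\nabla F(w),w\rangle\ge(1-1/\sqrt2)\|w\|^2.\tag{11}$$
The origin is therefore the only stationary point. $\square$

### A.2 Proof of Theorem 1(ii), (iii) and Theorem 2

We treat the two examples together, calling them the SDP case and the quadratic case.

**Step 1: reduction to a planar recursion.** In the SDP case, take $X=(l,h,0)^\top$ and $Y=(0,0,y)^\top$. By (10), the partial derivatives in $X_3,Y_1,Y_2$ vanish at such points, so the algorithm preserves this form. On this subspace,
$$F=\tfrac12(l^2+h^2+y^2)-\tfrac12(l+h)y+\tfrac12h^2y^2 .$$
The $Y$-step minimizes exactly over $y$, and gives
$$y_k=\frac{l_k+h_k}{2(1+h_k^2)}.$$
In the quadratic case, the second block has Hessian $I$, so $y_k=Dx_k/2$. In both cases we write $x=(l,h)$ and choose $y_0$ by the same formula. Then $x_{k+1}$ is determined by the weight and by the *state* $(x_{k-1},x_k)$. The recursion commutes with $x\mapsto-x$, and we identify states that differ by this sign.

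Fix a state with $R=l_k\ne0$. Put $\epsilon=R^{-2}$ in the SDP case and $\epsilon=1/\kappa$ in the quadratic case. Define scaled iterates by
$$x_{k-1+j}=R\,(\lambda_j,\ \epsilon\eta_j),\qquad j\ge0.$$
The state has coordinates $(a,b,\zeta,v)$, where
$$(\lambda_0,\eta_0)=(a,b),\qquad(\lambda_1,\eta_1)=(1,v),\qquad\zeta=\log|R| .$$

Consider the step that produces index $j\ge2$, and let $\omega$ be its weight. The extrapolated point has $\hat\lambda_j=\lambda_{j-1}+\omega(\lambda_{j-1}-\lambda_{j-2})$, and similarly $\hat\eta_j$. The gradient there is $R(p_j,E_j)$, and the Hessian is $\operatorname{diag}(1,m_j/\epsilon)$. In the SDP case,
$$p_j=\hat\lambda_j-\frac{\xi_j}2,\quad m_j=\epsilon+\xi_j^2,\quad E_j=m_j\hat\eta_j-\frac{\xi_j}2,\quad\text{where}\quad\xi_j=\frac{\lambda_{j-1}+\epsilon\eta_{j-1}}{2(1+\epsilon\eta_{j-1}^2)} .$$
In the quadratic case,
$$p_j=\hat\lambda_j-\frac{\lambda_{j-1}}4,\qquad m_j=1,\qquad E_j=\hat\eta_j-\frac{\eta_{j-1}}4 .$$
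The exact step (5) reads
$$\lambda_j=\hat\lambda_j-\tau_jp_j,\qquad\eta_j=\hat\eta_j-\frac{\tau_j}{\epsilon}E_j,\qquad\tau_j=\frac{\epsilon\,(p_j^2+E_j^2)}{\epsilon p_j^2+m_jE_j^2}.\tag{12}$$

Put $e_j=E_j/m_j$. Formula (12) extends smoothly to $\epsilon=0$ in two regimes.

*Short step.* If $m_j>0$ and $e_j\neq0$, then (12) is smooth near $\epsilon=0$. At $\epsilon=0$ it gives
$$\lambda_j=\hat\lambda_j,\qquad\eta_j=\hat\eta_j-e_j-\frac{p_j^2}{m_j^2e_j}.\tag{13}$$

*Long step.* If $E_j=\epsilon\theta$ and $p_j\ne0$, then
$$\tau_j=\frac{p_j^2+\epsilon^2\theta^2}{p_j^2+\epsilon m_j\theta^2},\qquad\eta_j=\hat\eta_j-\tau_j\theta .$$
With $\theta$ as an additional variable, these expressions are smooth near $\epsilon=0$. At $\epsilon=0$ they give, in both cases,
$$\lambda_j=\lambda_{j-1}/4,\qquad\eta_j=\hat\eta_j-\theta .\tag{14}$$

**Step 2: two moves at $\epsilon=0$.** A *shrinking move* is one long step, and ends at index $N=2$. A *growing move* is two short steps followed by a long step, and ends at index $N=4$.

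Set $\beta=1$ in the SDP case and $\beta=10$ in the quadratic case. For each move, let $\mathcal K$ be the compact set of parameters $(a,b,v,\epsilon,\text{weights})$ with
$$a=4,\qquad|b|\le\beta,\qquad v\in J,\qquad\epsilon=0,$$
where the interval $J$ is given below. The weight of a shrinking move ranges over $\Omega=\{0\}\cup[0.28,1]$. The three weights of a growing move equal $1$. We verify the following property.

> **(P)** On $\mathcal K$, the $m_j$ are positive and independent of $v$, $e_j\ne0$ for $2\le j<N$, $p_N\ne0$, and $|\hat\eta_N|\le30$. Moreover, $\partial e_N/\partial v\ne0$, and $e_N$ has opposite signs at the two ends of $J$.

*Shrinking move.* Take $J=[-10,10]$. We have $p_2=\frac34-3\omega\ne0$ on $\Omega$, and (14) gives $\lambda_2=\frac14$. Also $|\hat\eta_2|\le2|v|+|b|\le30$.

- In the SDP case, $m_2=\frac14$ and $e_2=(1+\omega)v-\omega b-1$. Its zero lies in $[0,1]$.
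- In the quadratic case, $e_2=(\frac34+\omega)v-\omega b$. Its zero satisfies $|v|\le\frac47|b|$.

Thus (P) holds.

*Growing move.* By (13) and (14),
$$(\lambda_2,\lambda_3,\lambda_4)=\big(-2,-5,-\tfrac54\big),\qquad(p_2,p_3,p_4)=\big(-\tfrac94,-\tfrac92,-\tfrac{27}4\big).$$

In the SDP case, take $J=[30,60]$. Here $m_j=\lambda_{j-1}^2/4$ and $e_j=\hat\eta_j-1/\lambda_{j-1}$, so
$$e_2=2v-b-1,\qquad\eta_2=1-\frac{81}{e_2},\qquad e_3=2\eta_2-v+\frac12,\qquad\eta_3=-\frac12-\frac{81}{4e_3}.$$
We have $58\le e_2\le120$. Hence $|\eta_2|<\frac12$ and $v-\frac32<-e_3<v+\frac12$, which gives $|\eta_3|\le\frac12$. Finally,
$$e_4=2\eta_3-\eta_2+\frac15=-\frac95+\frac{81}{e_2}+\frac{81}{2|e_3|}.$$
Since $\partial\eta_2/\partial v=162/e_2^2<\frac1{20}$, both $e_2$ and $|e_3|$ have positive derivative in $v$. Thus $\partial e_4/\partial v<0$. At $v=30$ we have $e_4\ge-\frac95+\frac{162}{61}>0$, and at $v=60$ we have $e_4\le-\frac95+\frac{162}{117}<0$.

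In the quadratic case, take $J=[10,40]$. Here
$$e_2=\frac{7v}4-b,\qquad\eta_2=\frac v4-\frac{81}{16e_2},\qquad e_3=\frac{7\eta_2}4-v,\qquad\eta_3=\frac{\eta_2}4-\frac{81}{4e_3}.$$
We have $e_2\ge7.5$. Hence $\frac v4-0.7\le\eta_2\le\frac v4$ and $\frac{9v}{16}\le-e_3\le\frac{9v}{16}+1.3$, which gives $0<\eta_3\le6.1$. Finally,
$$e_4=\frac{7\eta_3}4-\eta_2=\frac9{16}\Big(\frac{63}{|e_3|}-\eta_2\Big).$$
Since $0<\partial\eta_2/\partial v=\frac14+\frac{567}{64e_2^2}<\frac12$, both $\eta_2$ and $|e_3|$ have positive derivative in $v$. Thus $\partial e_4/\partial v<0$. At $v=10$ we have $\eta_2|e_3|\le2.5\cdot7<63$, and at $v=40$ we have $\eta_2|e_3|\ge9\cdot22>63$.

In both cases $|\hat\eta_4|=|2\eta_3-\eta_2|\le30$, so (P) holds.

**Step 3: the moves persist for small $\epsilon>0$.** A *curve* is a $C^1$ family of states
$$\Gamma(v)=(a(v),b(v),\zeta(v),v),\qquad v\in \mathcal I=[-60,60].$$
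It is *$\delta$-flat* if $|b|\le\beta$ and each of $|a-4|,|a'|,|b'|,|\zeta'|,\epsilon$ is at most $\delta$ along it.

**Lemma 1.** *There are constants $\delta\in(0,\frac12)$ and $C\ge1$, independent of $\kappa$, with the following property. Let $\Gamma$ be $\delta$-flat, and let $\bar\epsilon$ be the maximum of $\epsilon$ on $\Gamma$. Apply either one iteration with weight in $\Omega$ (shrinking), or three iterations with weights in $[1-\delta,1]$ (growing). Then there are a curve $\Gamma_+$ and a continuous map $\pi:\mathcal I\to\mathcal I$ such that these iterations carry $\Gamma(\pi(v))$ to $\Gamma_+(v)$ for every $v\in\mathcal I$. Moreover:*

*(a) Each of $|a_+-4|,|a_+'|,|b_+'|,|\zeta_+'|$ is at most $C\bar\epsilon$.*

*(b) On these trajectories, $|\lambda_N|\in[\frac15,\frac13]$ for a shrinking move and $|\lambda_N|\in[\frac65,\frac43]$ for a growing move. Also $\frac15\le|\lambda_j|\le6$ and $|\eta_j|\le C$ for $1\le j\le N$.*

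*(c) For a shrinking move in the quadratic case, $\max|b_+|\le3\max|b|+C\bar\epsilon$. For all other moves, $|b_+|\le\beta$.*

*Proof.* By (P) and (13), the iterates with $j<N$ and the quantities $p_N,m_N,E_N$ are smooth functions of the parameters on a neighborhood of $\mathcal K$. For $v\in J$, the parameters along $\Gamma$ are within $O(\delta)$ of $\mathcal K$. The derivatives of $a,b,\epsilon$ along $\Gamma$ are also $O(\delta)$, since $|\epsilon'|\le2\epsilon|\zeta'|$. All implied constants are uniform, by compactness.

Let $|\theta|\le400$. For small $\delta$, property (P) shows that the function $v\mapsto E_N-\epsilon\theta$, evaluated along $\Gamma$, changes sign on $J$ and has derivative bounded away from zero. Its unique zero $v(\theta)$ is therefore $C^1$. Implicit differentiation gives $v'(\theta)=O(\bar\epsilon)$.

From the state $\Gamma(v(\theta))$, the last step is a long step with parameter $\theta$. The new scale is $R\lambda_N$, so the new coordinates are
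$$a_+=\frac{\lambda_{N-1}}{\lambda_N},\qquad b_+=\eta_{N-1}\lambda_N^{\nu},\qquad\zeta_+=\zeta+\log|\lambda_N|,\qquad v_+=\eta_N\lambda_N^{\nu}.$$
Here $\nu=1$ in the SDP case and $\nu=-1$ in the quadratic case. The values found in Step 2 give (b) for small $\delta$.

At $\epsilon=0$, formula (14) shows that $\lambda_N=\lambda_{N-1}/4$ has no explicit dependence on $\theta$, and that $\partial\eta_N/\partial\theta=-1$. Together with $v'(\theta)=O(\bar\epsilon)$, this gives
$$a_+-4,\quad\frac{da_+}{d\theta},\quad\frac{db_+}{d\theta},\quad\frac{d\zeta_+}{d\theta}\ =\ O(\bar\epsilon),\qquad\frac{dv_+}{d\theta}=-\lambda_N^{\nu}+O(\bar\epsilon).$$
Since $|\lambda_N^\nu|\ge\frac15$, the last derivative is bounded away from zero. At $\theta=\pm400$, the values of $\eta_N$ have opposite signs and modulus above $360$. Hence the range of $v_+$ contains $\mathcal I$. Using $v_+\in\mathcal I$ as the parameter defines $\Gamma_+$ and $\pi$, and proves (a).

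For (c), use the bounds of Step 2. In the SDP case, $|b_+|\le\frac14+O(\delta)$ for a shrinking move and $|b_+|\le\frac58+O(\delta)$ for a growing move. In the quadratic case, a growing move has $|b_+|\le\frac45\cdot6.1+O(\delta)$. A shrinking move has $(\frac34+\omega)v-\omega b=\epsilon\theta$ exactly, so $|b_+|\le5|v|\le\frac{20}7|b|+O(\bar\epsilon)$. $\square$

**Step 4: construction of the runs.** The FISTA weights satisfy $\omega_1=0$ and $\omega_2=0.2817\ldots$. For $k\ge3$ we have $t_{k-1}\ge2$ and $t_k\le t_{k-1}+1$, so
$$1>\omega_k\ge\frac{t_{k-1}-1}{t_{k-1}+1}\ge\frac13 .$$
Thus all weights lie in $\Omega$, and $\omega_k\to1$ because $t_k\to\infty$. Choose $K\ge1$ such that $\omega_k\ge1-\delta$ for $k>K$.

Let $\Gamma_0$ be a curve with $a=4$, $b=0$ and constant $\zeta$. Since $\omega_1=0$, the first iteration ignores $x_{-1}$. Every point of $\Gamma_0$ therefore generates a genuine run of Algorithm 1.

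Suppose that repeated use of Lemma 1 produces curves $\Gamma_i$ and maps $\pi_i$ for all $i\ge1$. The sets $\pi_1\circ\dots\circ\pi_i(\mathcal I)$ are nonempty, compact and nested. Any point of their intersection gives a run that performs all the chosen moves. It remains to choose moves that keep every curve $\delta$-flat.

*Theorem 1(ii).* Define $T$ by $e^{-2T}=\delta/C$. If a $\delta$-flat curve and its successor both have $\zeta\ge T$, then the successor is $\delta$-flat, by (a) and (c). Start with $\zeta=T+K\log5$ and make $K$ shrinking moves. By (b), $\zeta\ge T$ throughout. Then make only growing moves. Each takes three iterations and multiplies $|l_k|$ by at least $\frac65$, and (b) controls the intermediate iterates. This gives the stated growth, and $F\to\infty$ by coercivity.

*Theorem 1(iii).* Begin with the same $K$ shrinking moves. Afterwards, shrink if $\min\zeta\ge T+\log5$ on the current curve, and grow otherwise. This keeps $\zeta\ge T$. On a $\delta$-flat curve, $\zeta$ varies by at most $120\delta$. After a growing move we therefore have
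$$\zeta\le T+\log5+120\delta+\log\tfrac43,$$
while a shrinking move lowers $\max\zeta$. So $\zeta$ stays bounded. By (b), the sequences $l_k$ and $h_k$ are bounded, and hence so is $y_k$. Also by (b), $\inf_k|l_k|>0$. Inequality (11) now bounds the gradient away from zero.

*Theorem 2.* Let $\kappa\ge3^KC/\delta$ and start with $\zeta=0$. Make $K$ shrinking moves. By (c), they keep $|b|\le3^KC/\kappa\le\delta$, and by (a) the curves remain $\delta$-flat. Growing moves preserve flatness, and making them forever gives the stated growth. $\square$

### A.3 Proof of Proposition 1

Let $\hat x=x+u$ and $d=\hat x-x^+$. If $d=0$, then $\hat x$ minimizes $q$. In that case $q(x)-q(x^+)=\frac12\langle u,Au\rangle\ge\frac\mu2\|u\|^2$, which implies (8).

Otherwise $\nabla q(\hat x)=\rho d$, where $\rho=\langle d,Ad\rangle/\|d\|^2$. Expanding $q$ about $\hat x$ gives
$$2\big(q(x)-q(x^+)\big)=\langle u,Au\rangle-2\rho\langle d,u\rangle+\rho\|d\|^2 .\tag{15}$$
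Write $A=\mu I+H$, so that $0\preceq H\preceq\Delta I$. Decompose $u=u_1+u_2$, with $u_1$ parallel to $d$ and $u_2\perp d$. Then
$$\|d\|^2-2\langle d,u\rangle\ge-\|u_1\|^2,\qquad(\rho-\mu)\|u_1\|^2=\langle u_1,Hu_1\rangle .$$
Since $\rho\ge\mu$, the right side of (15) is at least
$$\mu\|u-d\|^2+\langle u,Hu\rangle-\langle u_1,Hu_1\rangle .$$
By direct expansion,
$$3\big(\langle u,Hu\rangle-\langle u_1,Hu_1\rangle\big)=\langle u_1+2u_2,\,H(u_1+2u_2)\rangle-\langle u_1-u_2,\,H(u_1-u_2)\rangle .$$
This is at least $-\Delta\|u_1-u_2\|^2=-\Delta\|u\|^2$. As $u-d=x^+-x$, we obtain (8). $\square$

### A.4 Proof of Theorem 3 and Corollary 1

By (9), choose $\alpha$ with $\omega^2\Delta/6<\alpha<\mu/2$. Define the *energy* as $F$ plus $\alpha$ times the sum, over all blocks, of the squared latest displacement of that block. By (8), no block update increases the energy. It starts at $F(w_0)$, which proves the first claim of Theorem 3.

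Put $\Phi(w,w')=F(w)+\alpha\|w-w'\|^2$, $z_k=(w_k,w_{k-1})$ and $\delta_k=\|w_k-w_{k-1}\|$. Summing (8) over one iteration gives
$$\Phi(z_k)+c_1\|z_k-z_{k-1}\|^2\le\Phi(z_{k-1}),\qquad c_1=\min\Big\{\frac\mu2-\alpha,\ \alpha-\frac{\omega^2\Delta}6\Big\}>0.\tag{16}$$

Now let the run be bounded. In the notation of A.3, the partial gradient of a block just after its update is $\rho d-Ad$, or zero if $d=0$. Its norm is at most $\Delta\|d\|\le\Delta(\delta_k+\delta_{k-1})$. The remaining updates of that iteration move the point by at most $\delta_k$, and $\nabla F$ is Lipschitz on bounded sets. Hence, for some $c_2$,
$$\|\nabla\Phi(z_k)\|\le c_2\|z_k-z_{k-1}\|.\tag{17}$$

We use the following special case of [Attouch et al., 2013, Theorem 2.9]: if $\Phi$ is a polynomial, then every bounded sequence satisfying (16) and (17) converges to a stationary point of $\Phi$. Stationary points of $\Phi$ have the form $(w,w)$ with $\nabla F(w)=0$. This proves Theorem 3.

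Corollary 1(i) is the case $\omega=1$, $\mu=\gamma$, $\Delta=M$. For (ii), take $\Delta=M_S$ and argue by induction over block updates. If the current point is in $S$, the next block Hessian has eigenvalues in $[\gamma,\gamma+M_S]$, so the energy does not increase. The next point then satisfies
$$F(\cdot,\cdot;\gamma_0)\le F(\cdot,\cdot;\gamma)\le F(X_0,X_0;\gamma)=\varphi(X_0),$$
so it also lies in $S$. Part (i) now applies. $\square$

### A.5 Proof of Theorem 4

It suffices to take $s=3$. Further blocks can be added as separate terms $\frac\mu2\|x^i\|^2$, started at zero.

Let $\vartheta=\omega^2/3$, and define
$$\Delta_N=\mu+\frac{\mu}{\vartheta+\vartheta^2+\dots+\vartheta^N}.$$
As $N\to\infty$, this tends to $3\mu/\omega^2<\Delta$. Fix $N\ge1$ with $\Delta_N\le\Delta$.

**Step 1: two kinds of step.** A *falling step* from $x$ to $x+v$ uses the quadratic $\frac\mu2\|\cdot-(x+v)\|^2$. The exact step lands at $x+v$ whatever the extrapolation is, and the value changes by $-\frac\mu2\|v\|^2$.

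A *climbing step* has a given extrapolation $u\neq0$. Choose a unit vector $\chi\perp u$, and put
$$v=\frac u3+\frac{\sqrt2}3\|u\|\chi,\qquad d=u-v,\qquad\mathbf n=\frac{d-v}{\|u\|}.$$
Then $d\perp v$, $\|v\|^2=\frac13\|u\|^2$, $\|d\|^2=\frac23\|u\|^2$ and $\|\mathbf n\|=1$. Use a quadratic with Hessian $A=\mu I+\Delta_N\mathbf n\mathbf n^\top$ and gradient $\rho d$ at $x+u$, where
$$\rho=\frac{\langle d,Ad\rangle}{\|d\|^2}=\mu+\frac23\Delta_N .$$
The exact step lands at $x+v$. Since $\langle u,Au\rangle=(\mu+\Delta_N/9)\|u\|^2$, identity (15) shows that the value increases by $\frac12(\Delta_N-\mu)\|v\|^2$.

**Step 2: a closed path for one block.** In $\mathbb R^{N+1}$, make a falling step with a unit displacement $v_0$. Follow it by $N$ climbing steps. The $j$th has $u=\omega v_{j-1}$, has $\chi$ orthogonal to $v_0,\dots,v_{j-1}$, and has displacement $v_j$. These displacements are linearly independent, and $\|v_j\|^2=\vartheta^j$. The changes in value sum to
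$$-\frac\mu2+\frac12(\Delta_N-\mu)\sum_{j=1}^N\vartheta^j=0 .$$
Let $\mathbf n_j$ be the vector $\mathbf n$ of step $j$, with $\mathbf n_0=0$.

Embed $\mathbb R^{N+1}$ in $\mathbb R^{2N+1}$, and put $\bar v=v_0+\dots+v_N\ne0$. Choose an orthogonal map $U$ with $U\bar v=-\bar v$ that sends $\mathbb R^{N+1}\cap\bar v^\perp$ onto $(\mathbb R^{N+1})^\perp$. Append a rotated copy of the steps:
$$v_{N+1+j}=Uv_j,\qquad\mathbf n_{N+1+j}=-U\mathbf n_j,\qquad0\le j\le N .$$
The sign of $\mathbf n$ does not affect the Hessian.

The $P=2N+2$ displacements sum to zero and span $\mathbb R^{2N+1}$. Define $z_0=0$ and $z_{j+1}=z_j+v_j$, with indices modulo $P$. These $P$ points form an affine basis of $\mathbb R^{2N+1}$. If $q_j$ is the quadratic used from $z_j$ to $z_{j+1}$, then
$$\sum_j\big(q_j(z_{j+1})-q_j(z_j)\big)=0,\qquad\sum_j\langle\mathbf n_j,v_j\rangle=0.\tag{18}$$

**Step 3: interpolation.** All three blocks will follow this path. Their updates take place on the slices
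$$S_j^1=\{(x,z_j,z_j)\},\qquad S_j^2=\{(z_{j+1},x,z_j)\},\qquad S_j^3=\{(z_{j+1},z_{j+1},x)\},$$
where $x$ is free. Order these cyclically as $\dots,S_j^1,S_j^2,S_j^3,S_{j+1}^1,\dots$. Comparing the fixed coordinates shows that two slices meet only if they are consecutive. The slice $S_j^i$ meets its predecessor at $x=z_j$ and its successor at $x=z_{j+1}$.

Suppose that vectors $g_j^i$ satisfy $\sum_{i,j}\langle g_j^i,v_j\rangle=0$. We claim that some function, affine in each block, has gradient $g_j^i$ along $S_j^i$ for all $i,j$. Indeed, the zero sum lets us choose affine functions on the slices that have these gradients and agree at all intersections. They prescribe values on part of the grid $\{z_0,\dots,z_{P-1}\}^3$. Assign the value zero to the remaining grid points, and interpolate by products of barycentric coordinates. The result agrees with the prescribed affine function on each slice, because the $z_j$ form an affine basis.

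By the second identity in (18), the claim gives a function $\Lambda$, affine in each block, with gradient $\sqrt{\Delta_N}\,\mathbf n_j$ along $S_j^i$. Put
$$F_0(w)=\frac\mu2\|w\|^2+\frac12\Lambda(w)^2 .$$
On $S_j^i$, the function $F_0$ has the same Hessian as $q_j$, so $q_j-F_0$ is affine there. The increments of these affine functions around the closed path sum to zero, by the first identity in (18). A second use of the claim gives a function $\Psi$, affine in each block, such that $F=F_0+\Psi$ equals $q_j$ plus a constant on every $S_j^i$.

The polynomial $F$ is quadratic in each block, with block Hessians at least $\mu I$ everywhere. Start Algorithm 1 at $(z_0,z_0,z_0)$. Falling steps do not depend on the extrapolation, and each climbing step receives its prescribed extrapolation $\omega v_{j-1}$. Hence $w_k=(z_k,z_k,z_k)$ for all $k$. This run has period $P$ and curvature in $[\mu,\mu+\Delta_N]\subseteq[\mu,\mu+\Delta]$. $\square$

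### A.6 Proof of Proposition 2

Let $E$ range over the vectors $E_{ij}$. The Hessian form of $f(\,\cdot\,Y^\top)$ in a direction $V$ is
$$Q_Y(V)=\sum_E\langle Y^\top E,V^\top E\rangle^2,$$
and the other block has the same form with $X$ in place of $Y$. Differentiating $\varphi$ twice and using the Cauchy–Schwarz inequality gives
$$\big(\nabla^2\varphi(Y)-\nabla^2\varphi(0)\big)[V,V]=4Q_Y(V)+2\sum_E\|Y^\top E\|^2\|V^\top E\|^2\ge6Q_Y(V).$$
For $Y$ in the ball, the left side is at most $2L\|V\|^2$. Hence $M\le L/3$. Since $\sigma\le M$, condition (4) gives
$$\gamma>\tfrac14(3M-M)=\tfrac M2\ge\tfrac M3,$$
and Corollary 1(i) applies. $\square$
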